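\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\def\R{{\mathbb{R}}}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\newcommand{\Os}{{\cal O}}
\newcommand{\Vs}{{\cal V}}
\newcommand{\Ms}{{\cal M}}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newenvironment{Proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\renewcommand{\baselinestretch}{1.1}

\begin{document}
\title{\bf Competing risks with an endogenous treatment: identification when rank invariance is relaxed to Blackwell dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the effect of a discrete endogenous treatment on an independently censored duration with competing risks, using a discrete instrument. We replace rank invariance by a weaker assumption, which lets the treatment change the cause of failure at random: among the subjects who did not take a given treatment, the realized treatment and outcome are at least as informative about the instrument as the missing outcome. We derive the sharp bounds on the cumulative incidence functions of the whole population. Under a relevance condition and a general position condition on the observed distribution, we obtain a necessary and sufficient condition for point identification, for any finite number of instrument values. With a binary treatment and complete follow-up, the bounds reduce to a point in two structural cases that need not be assumed by the analyst. The first is rank invariance, under a separation condition that three instrument values can meet. The second requires a conditional independence form of our assumption and a convex position condition that four values can meet. It covers the incidence of the cause most postponed by the treatment when the latent durations are rank invariant and arbitrarily dependent, and the cure fraction when cure is random and the latency is rank invariant. We also construct consistent interval estimators.
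\end{abstract}

\newpage
\section{Introduction}

When several causes of failure compete, a treatment can alter both the time and the cause of failure. Cancer screening is an example. It may postpone death from cancer, and during the time gained some patients die of something else. Which patients these are is largely a matter of chance, so two subjects with the same untreated outcome can have different treated outcomes.

We are interested in the cumulative incidence functions that would prevail if everyone received a given treatment. The treatment is endogenous and a categorical instrument is available. \citet{BFV}, henceforth BFV, give a nonparametric solution under rank invariance. In their structural model, one scalar residual determines the time and the cause of failure under all treatments, in a prescribed order. Each potential outcome is then a function of any other, which excludes the random changes of cause just described. Imposing rank invariance on each latent duration instead allows for such changes, but does not by itself deliver identification (see Lemma \ref{lem.need}). BFV also leave open the identification of the cure fraction under endogeneity, where the same obstacle arises.

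This paper works under a weaker assumption, which needs neither an ordering of the outcomes nor a deterministic link between them. Fix a treatment and consider the subjects who did not take it. We assume that the distribution of their missing outcome is obtained from that of their realized treatment and outcome through an unknown Markov kernel, which does not depend on the instrument. This is dominance in the sense of \citet{Blackwell}. It follows from rank invariance, from rank similarity and from multiplicative selection. With a binary treatment, it also follows from selection on the realized outcome of these subjects.

We make three contributions. First, we obtain the sharp bounds on every counterfactual probability as the values of a transport problem (Theorem \ref{th.bounds}). Second, we determine when these bounds coincide (Theorem \ref{th.main}). Under a relevance condition and a general position condition, the data divide the outcomes into one region where the counterfactual distribution is identified and countably many cells. The probability of an event is identified if and only if an explicit linear relation holds in every cell that the event splits.

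Third, we show that the identified region can be large. For a binary treatment with complete follow-up, the bounds collapse whenever rank invariance happens to hold and a separation condition is met (Theorem \ref{th.gap}). Under a conditional independence form of our assumption and a convex position condition, they also collapse for the cure fraction, and for the incidence of the cause that the treatment postpones most. Here it is only the latency, or each latent duration, that is rank invariant (Theorem \ref{th.exposed} and Corollary \ref{cor}). In both cases identification holds against all the structures of the weaker model, and its conditions can be read from the observed distribution. The price is more variation in the instrument. Three values can suffice in the first case and four in the second, whereas a binary instrument without covariates generally gives only bounds.

Outside competing risks, rank similarity is due to \citet{CH}. \citet{VX} recover the implied map between potential outcomes, and \citet{Kono} treats multivariate outcomes under cyclical monotonicity. \citet{DS} and \citet{FL} use covariates to test rank similarity, and we use covariates in the same way to create additional restrictions. The closest work is \citet{HX}. They relax rank similarity to the preservation of stochastic dominance across potential outcomes, and obtain bounds that narrow as the support of the instrument grows. Their condition needs an ordered outcome. Our assumption is a distributional counterpart of the no-interaction condition of \citet{Robins}, and it covers the multiplicative model of \citet{Liu}. Transition probabilities that are constant across groups go back to \citet{Goodman}, and \citet{WM} use them with a rank condition to identify the joint distribution of discrete potential outcomes. With a continuous duration and finitely many groups, no such rank condition can hold. \citet{Tan} obtain bounds by optimal transport under first-stage monotonicity.

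With competing risks, \citet{Richardson} identify effects on compliers, while \citet{MV} and \citet{Li} use semiparametric models. \citet{BS} bound the effect of an exogenous treatment on rank invariant latent durations. Our proofs borrow from martingale optimal transport (\citet{BHP}). The decomposition of martingale couplings into convex cells is due to \citet{BJ} on the line and to \citet{GKL} and \citet{DT} in higher dimension. From the latter we take the idea of a coupling with maximal support. We prove the version that we need, and our addition is the identification criterion built on it. For an earlier use of martingale couplings to combine distributions that are observed separately, see \citet{DGM}.

Section \ref{sec.model} presents the model and Section \ref{sec.ident} contains the identification results. Section \ref{sec.est} deals with estimation, Section \ref{sec.ex} works out an example and Section \ref{sec.conc} concludes. Proofs not given in the text are in the appendices.

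\section{The model}\label{sec.model}

\subsection{Structural model}

The treatment $Z$ has support $\{z_1,\dots,z_L\}$ and the instrument $W$ has support $\{w_1,\dots,w_K\}$, with $K\ge2$. We allow for a baseline covariate $X$ with support $\{x_1,\dots,x_R\}$, where $R=1$ means that there is none. All pairs $(w_k,x_r)$ have positive probability. Under treatment $z$, a subject fails at time $T(z)\in(0,\infty]$ from cause $E(z)\in\{1,\dots,J\}$. An infinite duration stands for cure. Let $T=T(Z)$ and $E=E(Z)$. For a censoring time $C$, we observe $(Y,\delta E,Z,W,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$.

Each treatment has a horizon $c_z\in(0,\infty]$, and we say that follow-up is complete when all horizons are infinite. The outcome under treatment $z$ is
$$O(z)=\left\{\begin{array}{cl}(T(z),E(z))&\text{ if }T(z)<c_z\\ \infty&\text{ otherwise,}\end{array}\right.$$
and $O=O(Z)$. From now on, we fix a treatment $z$ of interest and write $\Os$ for the space in which $O(z)$ takes its values. All subsets of $\Os$ that we consider are Borel. When $Z\ne z$, the outcome $O(z)$ is missing and we have $S=(Z,O)$ in its place. The model is as follows.
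\begin{itemize}
\item[\textbf{(M)}]\begin{itemize}
\item[(i)] $O(z)$ is independent of $W$ given $X$;
\item[(ii)] There is a Markov kernel $M$ such that, for all $H\subset\Os$,
$$\P(O(z)\in H,Z\ne z|W,X)=\E[M(S,H)I(Z\ne z)|W,X].$$
\end{itemize}
\end{itemize}
Part (ii) says that, among the subjects with $Z\ne z$, the variable $S$ is at least as informative about $(W,X)$ as $O(z)$. It holds in particular if $O(z)$ is independent of $(W,X)$ given $S$ on $\{Z\ne z\}$. We then say that (M) holds in \emph{strong form}.

The strong form of (ii) is automatic when $O(z)$ is a function of $S$, as in the structural model of BFV with complete follow-up. It also holds when the choice of a binary treatment depends on the potential outcomes only through the untreated outcome, $z$ being the active treatment. In that case the joint distribution of the potential outcomes is unrestricted. Appendix A gives these and other sufficient conditions.

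\subsection{Quantities of interest}

The cumulative incidence of cause $j$ under treatment $z$ is $F_z^j(t)=\P(T(z)\le t,E(z)=j)$. For $t<c_z$, it is of the form $\P(O(z)\in H)$. So are the cure fraction and the probability of each cause when $c_z=\infty$. Since $O(z)=O$ when $Z=z$, the unknown part of these quantities is the measure
$$\mu(H)=\P(O(z)\in H,Z\ne z).$$
The identified set of a quantity is the set of its values over all the structures that satisfy (M), as well as Assumption (C) below, and that generate the distribution of the observables. The quantity is identified if this set is a singleton.

Treatment effects compare two values of $z$. In an experiment where the control group has no access to the treatment, that group gives the untreated distribution, and (M)(ii) is needed for the active treatment only.

\section{Identification}\label{sec.ident}

\subsection{The role of censoring}

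We assume that censoring is independent and that the horizons lie within the follow-up.
\begin{itemize}
\item[\textbf{(C)}] $C$ is independent of $(T,E)$ given $(Z,W,X)$, and $\P(C\ge t|Z,W,X)>0$ for all $t<c_Z$.
\end{itemize}
The cause-specific hazards given $(Z,W,X)$ are then identified before the horizon (see BFV, Section 3.2). Hence, so is the distribution of $(O,Z,W,X)$.

Assumption (M)(ii) is stated for outcomes stopped at the horizon. If the follow-up ends there, one may prefer to impose it with $(Z,T,E)$ in place of $S$. The results in this section that do not require complete follow-up cover this case too, provided that $(W,X)$ is appended to $S$ for the subjects with $O=\infty$. Indeed, averaging the kernel over these subjects given $(Z,W,X)$ yields (M)(ii) for the enlarged $S$. Conversely, any kernel for the enlarged $S$ can be realized by letting their unobserved failure times encode $(W,X)$.

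\subsection{System of equations}

Let $N=R(K-1)$, and let $D\in\R^N$ have coordinates
$$I(X=x_r)\big(I(W=w_k)-\P(W=w_k|X=x_r)\big),\quad k=2,\dots,K,\ r=1,\dots,R.$$
Assumption (M)(i) is equivalent to $\E[D\,I(O(z)\in H)]=0$ for all $H$. The following measures are identified:
\begin{align*}
Q(ds)&=\P(S\in ds,Z\ne z);\\
B(ds)&=\E[D\,I(S\in ds,Z\ne z)];\\
A(do)&=-\E[D\,I(O\in do,Z=z)].
\end{align*}
For a kernel $M$, we write $QM(H)=\int M(s,H)Q(ds)$ and define $BM$ in the same way. Let $\Ms$ be the set of Markov kernels that solve
\begin{equation}\label{sys}
BM=A.
\end{equation}

\begin{Proposition}\label{pr.set}
Under Assumptions (M) and (C), the identified set of $\mu$ is $\{QM:M\in\Ms\}$. It is the same if (M) is imposed in strong form.
\end{Proposition}
\begin{Proof}
By (M)(ii), $\mu=QM$ and $\E[D\,I(O(z)\in H)]=BM(H)-A(H)$, which vanishes by (M)(i). Conversely, take $M\in\Ms$. Keep $(T,E,C,Z,W,X)$ and, on $\{Z\ne z\}$, redraw $O(z)$ from $M(S,\cdot)$ using independent noise. The observables are unchanged, the strong form of (ii) holds by construction, and \eqref{sys} gives (i).
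\end{Proof}

We need some more notation. The norm on $\R^N$ is Euclidean, $|A|$ is the variation measure of $A$ and $\|A\|=|A|(\Os)$. We write $A(do)=a(o)|A|(do)$, where $a(o)$ is a unit vector for every $o$. The \emph{score} of $s$ is
$$\xi(s)=\E[D|S=s],$$
so that $B(ds)=\xi(s)Q(ds)$. It summarizes what the realized treatment and outcome reveal about the instrument. Let $\nu$ be the image of $Q$ by $\xi$. We fix a bounded Borel set $\Vs\subset\R^N$ that carries $\nu$, and the conditions below need only hold for one such set.

For $M\in\Ms$, we call the image of $Q(ds)M(s,do)$ by $(s,o)\mapsto(\xi(s),o)$ a \emph{compatible coupling}. Its marginals are $\nu$ and $QM$. Under the strong form of (M), the distribution of $(\xi(S),O(z))$ on $\{Z\ne z\}$ is one of these couplings. Equation \eqref{sys} states that the mean score given $O(z)=o$ is $a(o)\,(d|A|/d\mu)(o)$. The data thus reveal the direction of this mean, and identifying $\mu$ amounts to finding its length.

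\subsection{Point identification}

Our main result uses two conditions, both on the observed distribution.
\begin{itemize}
\item[\textbf{(P)}] There is $e\in\R^N$ such that $e^\top v>0$ for all $v\in\Vs$.
\item[\textbf{(G)}] Any $N$ or fewer distinct points of $\Vs$ are linearly independent, and $\nu$ has at most $N$ atoms.
\end{itemize}
Assumption (P) is a relevance condition. It holds if some change in the instrument lowers the subdensity of $S$ on $\{Z\ne z\}$ everywhere. Under (P), \eqref{sys} is a martingale constraint: when a compatible coupling is weighted by $e^\top v$, the conditional mean of $v/e^\top v$ given $o$ is $a(o)/e^\top a(o)$.

Assumption (G) puts the scores in general position. For $N=2$, its first part says that no two scores are proportional. For larger $N$ it is a substantive restriction. It is met when the score depends on $s$ through a scalar index and its coordinates form a Chebyshev system in this index, as in Section \ref{sec.ex}. The atoms leave room for the subjects who survive the horizon.

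We say that $H$ \emph{splits} a set $H'$ if $H'\cap H$ and $H'\setminus H$ both have positive $|A|$-measure. We call a measure on $\R^N$ \emph{flat} if it is carried by $\{v:p^\top v=1\}$ for some $p\in\R^N$.

\begin{Theorem}\label{th.main}
Under Assumptions (M), (C), (P) and (G), the distribution of the observables determines an at most countable, possibly empty, family of disjoint open convex cones $\Gamma_1,\Gamma_2,\dots$ in $\R^N$ with the following properties. Define the cells $\Os_i=\{o:a(o)\in\Gamma_i\}$, and let $\Os_0$ be the complement of their union.
\begin{itemize}
\item[(i)] All compatible couplings agree on $\R^N\times\Os_0$. In particular, the restriction of $\mu$ to $\Os_0$ is identified.
\item[(ii)] For $i\ge1$, the first marginal $\nu_i$ of the restriction of a compatible coupling to $\R^N\times\Os_i$ does not depend on the coupling.
\item[(iii)] For any $H\subset\Os$, the probability $\P(O(z)\in H)$ is identified if and only if $\nu_i$ is flat for every $i\ge1$ such that $H$ splits $\Os_i$.
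\end{itemize}
If $N=1$, there is one cone, namely $\{v:ev>0\}$. If $N=2$, the cones are the connected components of
\begin{equation}\label{cones2}
\Big\{v:\ e^\top v>0,\ \int|\det(v,v')|\,\nu(dv')>\int|\det(v,a(o))|\,|A|(do)\Big\}.
\end{equation}
\end{Theorem}

Under (P) and (G), there are therefore only two ways in which the distribution of the missing outcome can be recovered beyond the total mass of each cell. The first is linear extrapolation. If $p^\top v=1$ on a cell, then $\mu=p^\top A$ on that cell. With a binary instrument, this gives the Wald formula for the subjects with $Z\ne z$. The second is that the nonnegativity of $M$ leaves a single coupling, although the linear system \eqref{sys} is heavily underdetermined. This is what happens on $\Os_0$, and it needs $N\ge2$. The next two subsections show that natural models lead to this second situation. They use neither (P) nor (G).

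\subsection{The role of rank invariance}

Consider the identified number $\Delta=\|B\|-\|A\|$. It compares what the realized and the missing outcomes reveal about the instrument.

\begin{Theorem}\label{th.gap}
Under Assumptions (M) and (C), every compatible coupling $\gamma$ satisfies
\begin{equation}\label{gap}
\frac12\int|v|\,\Big|\frac{v}{|v|}-a(o)\Big|^2\gamma(dv,do)=\Delta,
\end{equation}
where the integrand is zero at $v=0$. Suppose that $\Delta=0$, that $0\notin\Vs$ and that no two points of $\Vs$ lie on the same ray from the origin. Then $\mu$ is identified. If moreover $a$ is one-to-one and (M) holds in strong form, then
$$O(z)=a^{-1}\big(\xi(S)/|\xi(S)|\big)\quad\text{almost surely on }\{Z\ne z\}.$$
\end{Theorem}

The case $\Delta=0$ is an instance of the principle that only a sufficient statistic loses no information (\citet{KL}). It arises whenever the treatment is binary and (M) holds for both of its values. Indeed, exchanging the two treatments changes the sign of $\Delta$, and $\Delta\ge0$ by \eqref{gap}. By Lemma \ref{lem.suff}, this covers the structural model of BFV with complete follow-up, and its variants for any other ordering of times and causes.

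The separation condition on $\Vs$ allows a continuum of scores as soon as $N\ge2$, that is, with three instrument values or with a binary instrument and a binary covariate. An analyst who assumes only (M) and (C) then loses no identifying power when rank invariance is true. Under the conditions of the last statement, the map between the outcomes is recovered, so that its monotonicity can be checked. When $\Delta>0$, equation \eqref{gap} identifies a mean squared departure from a deterministic link, even if the coupling itself is not identified.

\subsection{The role of changes of cause}

When the treatment changes the cause of failure at random, $\Delta$ is in general positive. Part of $\mu$ can still be identified. The argument is that of the recovery of sparse nonnegative measures from moments (\citet{DG}), applied outcome by outcome.

\begin{Theorem}\label{th.exposed}
Let Assumptions (M) and (C) hold and let $|A|(H)>0$. Suppose that, for $|A|$-almost every $o\in H$, there is $q\in\R^N$ such that $q^\top a(o)=0$, $q^\top v\ge0$ on $\Vs$, and the set $\{v\in\Vs:q^\top v=0\}$ is linearly independent. Then all compatible couplings agree on $\R^N\times H$, and the restriction of $\mu$ to $H$ is identified.
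\end{Theorem}

We apply this result to a treatment with support $\{0,1\}$ and to $z=1$, so that $S$ reduces to $O(0)$. A point $v\in\Vs$ is called \emph{exposed} if $v\ne0$ and there is $q$ with $q^\top v=0$ and $q^\top v'>0$ for all other $v'\in\Vs$. If, for instance, $N=3$ and the scores point towards distinct points of a strictly convex curve in a plane $\{e^\top v=1\}$, then they are all exposed.

\begin{Corollary}\label{cor}
Let $Z$ be binary and let the follow-up be complete. Assume (C) and the strong form of (M) for $z=1$.
\begin{itemize}
\item[(i)] Suppose that, under each treatment $z'$, the time and the cause of failure are the minimum and the almost surely unique minimizer of finite latent durations $T_1(z'),\dots,T_J(z')$. Suppose that $T_j(1)=h_j(T_j(0))$ for increasing bijections $h_j$ of $(0,\infty)$ with $h_1\ge h_j$ for all $j$, and that $\P(E(1)=1,Z=0)>0$. If the scores of $Q$-almost all failures from cause $1$ are exposed, then $F_1^1$ is identified.

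If moreover $\xi$ is one-to-one, then $T(1)=h_1(T(0))$ almost surely on $\{E(1)=1,Z=0\}$, with this same $h_1$, in every structure that satisfies (C) and the strong form of (M) and generates the same observables.
\item[(ii)] Suppose that $J=1$, that $T(1)\in\{h(T(0)),\infty\}$ for an increasing bijection $h$ of $(0,\infty]$, and that $\P(T(1)<\infty,Z=0)>0$. If the scores of $Q$-almost all finite durations are exposed, then the distribution of $T(1)$ is identified. In particular, so is the cure fraction $\P(T(1)=\infty)$.
\end{itemize}
\end{Corollary}

Part (i) concerns latent durations of the kind from which BFV start, each with its own rank invariant residual. Their joint distribution is otherwise free. The condition $h_1\ge h_j$ describes a treatment aimed at cause $1$, such as screening. The second statement recovers the effect of the treatment on the latent duration $T_1$ without any assumption on the copula of the risks. In part (ii), the probability of cure is an arbitrary function of $T(0)$.

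Two contrasts are in general not enough for (ii). Let $N=2$, let (P) and (G) hold, and let $\nu$ have no atom. Suppose that the probability of cure given $S$ lies in $(0,1)$. The scores of the cured then fall on both sides of every ray interior to the cone spanned by the support of $\nu$, so this interior is the set \eqref{cones2}. There is one cell, which has full $|A|$-measure and is split by $\{\infty\}$. By Theorem \ref{th.main}, the cure fraction is identified under (M) and (C) only if $\nu$ is flat.

\subsection{Partial identification}

The next result needs no condition on the scores.

\begin{Theorem}\label{th.bounds}
Under Assumptions (M) and (C), for $\emptyset\ne H\ne\Os$, the identified set of $\mu(H)$ is the closed interval $[\P(Z\ne z)-\bar\mu(\Os\setminus H),\ \bar\mu(H)]$, where
\begin{equation}\label{dual}
\bar\mu(H)=\inf_q\Big\{\int\max_{o\in\Os}\big(I(o\in H)+q(o)^\top v\big)\nu(dv)-\int q^\top dA\Big\}
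\end{equation}
and the infimum is over the measurable maps $q:\Os\to\R^N$ with finitely many values.
\end{Theorem}

There is a closed form when $N=1$ and the scores are positive. Let $\Lambda(u)$ be the integral of the scores over the mass $u$ of $\nu$ where they are lowest. Then $\bar\mu(H)=\Lambda^{-1}(A(H))$. Indeed, the part of $\nu$ sent to $H$ must have integral $A(H)$, and its mass is largest when it consists of the lowest scores. This choice is feasible, because the two parts of $\nu$ can be spread over $H$ and its complement in proportion to $A$.

The size of the identified set can also be controlled directly when the length of the score is a smooth function of its direction.
\begin{itemize}
\item[\textbf{(S)}] $0\notin\Vs$, and there is a twice continuously differentiable function $\rho$ on $\R^N\setminus\{0\}$, positively homogeneous of degree one, such that $\rho=1$ on $\Vs$.
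\end{itemize}
Let $\kappa$ be the smallest constant such that $|\rho(\theta)-\nabla\rho(\theta')^\top\theta|\le\kappa|\theta-\theta'|^2/2$ for all unit vectors $\theta,\theta'$. It is finite by Taylor's formula and Euler's identity $\nabla\rho(\theta')^\top\theta'=\rho(\theta')$.

\begin{Proposition}\label{pr.product}
Under Assumptions (M), (C) and (S), for all $H\subset\Os$,
$$\Big|\mu(H)-\int_H\rho(a(o))\,|A|(do)\Big|\le\kappa\Delta.$$
\end{Proposition}

The integral is identified. It equals $\mu(H)$ if $\rho$ is linear or if $\Delta=0$. Otherwise, its error is at most the product of the departures from these two cases, and both factors are known from the observed distribution.

\section{Estimation}\label{sec.est}

\subsection{Estimation procedure}

Suppose that a sample of size $n$ provides a nonnegative measure $\widehat Q$ and vector measures $\widehat B$ and $\widehat A$, and that we know a sequence $\epsilon_n\to0$ for which the event
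$$\mathcal E_n=\big\{\|\widehat Q-Q\|+\|\widehat B-B\|+\|\widehat A-A\|\le\epsilon_n\big\}$$
has probability tending to one. Natural candidates are obtained by binning or smoothing the Aalen--Johansen estimators computed for each value of $(Z,W,X)$. Some smoothing is necessary, since otherwise each observed time would reveal the instrument value of its subject.

Let $\widehat\Ms$ be the set of Markov kernels such that $\|\widehat BM-\widehat A\|\le\epsilon_n$. The interval estimator of $\mu(H)$ is
$$\widehat{\mathcal I}(H)=\Big[\inf_{M\in\widehat\Ms}\widehat QM(H)-\epsilon_n,\ \sup_{M\in\widehat\Ms}\widehat QM(H)+\epsilon_n\Big].$$
With histograms, and with $H$ a union of bins, each endpoint solves a convex program over stochastic matrices.

\subsection{Properties}

\begin{Proposition}\label{pr.est}
Let Assumptions (M) and (C) hold and let $\P(\mathcal E_n)\to1$.
\begin{itemize}
\item[(i)] On $\mathcal E_n$, the interval $\widehat{\mathcal I}(H)$ contains the identified set of $\mu(H)$ for all $H$. For each $H$, its endpoints converge in probability to the sharp bounds.
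\item[(ii)] Under (S), on $\mathcal E_n$, its length is at most $2\kappa\Delta+O(\epsilon_n)$, uniformly in $H$.
\item[(iii)] Under (S), suppose that there is a bounded measurable $q:H\to\R^N$ such that $q(o)^\top a(o)=0$ and $q(o)^\top v\ge|v|-a(o)^\top v$ for all $o\in H$ and $v\in\Vs$. Then, on $\mathcal E_n$, the length of $\widehat{\mathcal I}(H')$ is $O(\epsilon_n)$, uniformly in $H'\subset H$.
\end{itemize}
\end{Proposition}

The condition in (iii) is a uniform version of exposedness. The procedure does not use $\rho$, $q$ or the cells. It therefore shrinks to a point in the identified cases without the analyst having to decide whether one of them applies. We do not claim that the rate $\epsilon_n$ is optimal.

\section{An example}\label{sec.ex}

Consider a screening trial without covariates. The instrument is uniform on $\{0,1,2,3\}$ and independent of the vector $U$ of all latent durations, which are as in Corollary \ref{cor}(i). Screening is unavailable when $W=0$, and
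$$\P(Z=1|U,W=k)=\omega^k,\quad k=1,2,3,$$
where the index $\omega=\omega(O(0))\in(0,1)$ has a continuous distribution. Take-up thus depends on the prognosis and is never complete.

The score is a positive multiple of a fixed invertible linear transformation of $(1,\omega,\omega^2)^\top$. The first coordinate of this vector gives (P), and the Vandermonde determinant gives (G). The polynomial $(\omega-\omega_0)^2$ shows that every score is exposed. No part of $\nu$ is flat, because a constant cannot equal a linear combination of $\omega,\omega^2,\omega^3$ at more than three points unless it is zero. Linear extrapolation therefore fails.

Suppose that $F_1^1$ has a density $f$, and let $f_k(t)$ be the subdensity of $\{T=t,E=1,Z=1\}$ given $W=k$. Then $f_k(t)=f(t)\,\E[\omega^k|O(1)=(t,1)]$. By the Cauchy--Schwarz inequality, $f_1f_3\ge f_2^2$, with equality where $f>0$ if and only if $\omega$ is degenerate given the treated outcome. Here the equality holds, and the analyst can see it in the distribution of the observables. It yields
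$$F_1^1(t)=\int_0^t\frac{f_1(s)^2}{f_2(s)}\,ds,$$
with $0/0=0$. The form of the take-up probabilities does not have to be known, since it is learned from the untreated subjects.

\section{Conclusion}\label{sec.conc}

Rank invariance combines two restrictions. It makes the link between potential outcomes free of the instrument, and it makes this link deterministic and monotone. We have kept only the first. It determines sharp bounds, and under (P) and (G) we know exactly which probabilities it identifies. With a few instrument values and suitably placed scores, the data reveal where the link is deterministic. This is what identifies cure fractions and cumulative incidence functions in Corollary \ref{cor}.

Several questions remain. Without (G), the proof of Theorem \ref{th.main} still gives a necessary condition, but cells may share scores and we have no full characterization. Our bounds are sharp for a model that restricts one potential outcome. Joint independence of the instrument and all potential outcomes could tighten them. Finally, it would be useful to know when the identified probabilities can be estimated at the parametric rate.

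\begin{thebibliography}{99}
\bibitem[Beiglb\"ock et al.(2013)]{BHP} Beiglb\"ock, M., Henry-Labord\`ere, P. and Penkner, F. (2013). Model-independent bounds for option prices: a mass transport approach. \emph{Finance and Stochastics} 17, 477--501.
\bibitem[Beiglb\"ock and Juillet(2016)]{BJ} Beiglb\"ock, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. \emph{Annals of Probability} 44, 42--106.
\bibitem[Beyhum et al.(2021)]{BFV} Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2021). A nonparametric instrumental approach to endogeneity in competing risks models. arXiv:2105.00946.
\bibitem[Blackwell(1953)]{Blackwell} Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.
\bibitem[Bond and Shaw(2006)]{BS} Bond, S. J. and Shaw, J. E. H. (2006). Bounds on the covariate-time transformation for competing-risks survival analysis. \emph{Lifetime Data Analysis} 12, 285--303.
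\bibitem[Chernozhukov and Hansen(2005)]{CH} Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.
\bibitem[de Castro and Gamboa(2012)]{DG} de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. \emph{Journal of Mathematical Analysis and Applications} 395, 336--354.
\bibitem[De March and Touzi(2019)]{DT} De March, H. and Touzi, N. (2019). Irreducible convex paving for decomposition of multidimensional martingale transport plans. \emph{Annals of Probability} 47, 1726--1774.
\bibitem[D'Haultf{\oe}uille et al.(2021)]{DGM} D'Haultf{\oe}uille, X., Gaillac, C. and Maurel, A. (2021). Rationalizing rational expectations: characterizations and tests. \emph{Quantitative Economics} 12, 817--842.
\bibitem[Dong and Shen(2018)]{DS} Dong, Y. and Shen, S. (2018). Testing for rank invariance or similarity in program evaluation. \emph{Review of Economics and Statistics} 100, 78--85.
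\bibitem[Frandsen and Lefgren(2018)]{FL} Frandsen, B. R. and Lefgren, L. J. (2018). Testing rank similarity. \emph{Review of Economics and Statistics} 100, 86--91.
\bibitem[Ghoussoub et al.(2019)]{GKL} Ghoussoub, N., Kim, Y.-H. and Lim, T. (2019). Structure of optimal martingale transport plans in general dimensions. \emph{Annals of Probability} 47, 109--164.
\bibitem[Goodman(1953)]{Goodman} Goodman, L. A. (1953). Ecological regressions and behavior of individuals. \emph{American Sociological Review} 18, 663--664.
\bibitem[Han and Xu(2023)]{HX} Han, S. and Xu, H. (2023). On quantile treatment effects, rank similarity, and variation of instrumental variables. Preprint.
\bibitem[Kono(2026)]{Kono} Kono, H. (2026). Identification and estimation in a nonseparable instrumental variable model with multivariate outcomes. arXiv:2401.11422.
\bibitem[Kullback and Leibler(1951)]{KL} Kullback, S. and Leibler, R. A. (1951). On information and sufficiency. \emph{Annals of Mathematical Statistics} 22, 79--86.
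\bibitem[Li et al.(2026)]{Li} Li, Y., Deng, Y. and Zhang, B. (2026). Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials. arXiv:2611.11008.
\bibitem[Liu et al.(2025)]{Liu} Liu, J., Park, C., Lee, Y., Zhang, Y., Yu, M., Robins, J. M. and Tchetgen Tchetgen, E. J. (2025). The multiplicative instrumental variable model. Preprint.
\bibitem[Martinussen and Vansteelandt(2020)]{MV} Martinussen, T. and Vansteelandt, S. (2020). Instrumental variables estimation with competing risk data. \emph{Biostatistics} 21, 158--171.
\bibitem[Richardson et al.(2017)]{Richardson} Richardson, A., Hudgens, M. G., Fine, J. P. and Brookhart, M. A. (2017). Nonparametric binary instrumental variable analysis of competing risks data. \emph{Biostatistics} 18, 48--61.
\bibitem[Robins(1994)]{Robins} Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Communications in Statistics: Theory and Methods} 23, 2379--2412.
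\bibitem[Sion(1958)]{Sion} Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.
\bibitem[Tan et al.(2026)]{Tan} Tan, J., Blanchet, J. and Syrgkanis, V. (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.
\bibitem[Vuong and Xu(2017)]{VX} Vuong, Q. and Xu, H. (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. \emph{Quantitative Economics} 8, 589--610.
\bibitem[Wu and Mao(2025)]{WM} Wu, P. and Mao, X. (2025). The promises of multiple experiments: identifying joint distribution of potential outcomes. Preprint.
\end{thebibliography}

\appendix

\section{Appendix A: On the model}

\subsection{Sufficient conditions for (M)(ii)}

\begin{Lemma}\label{lem.suff}
Assumption (M)(ii) holds in each of the following cases, and in strong form in cases (a) and (c).
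\begin{itemize}
\item[(a)] $O(z)$ is a measurable function of $S$ on $\{Z\ne z\}$.
\item[(b)] For all $z'$, $O(z')=\varphi_{z'}(U_{z'})$ with $\varphi_{z'}$ Borel and one-to-one, and the real variables $U_{z'}$ are identically distributed given $(Z,W,X)$.
\item[(c)] There is no covariate, the potential outcomes are functions of a variable $U$ that is independent of $W$, and $\P(Z=z'|U,W)=g_{z'}(U)\,k_{z'}(O(z'),W)$ for all $z'\ne z$ and some nonnegative functions $g_{z'}$ and $k_{z'}$.
\end{itemize}
\end{Lemma}
\begin{Proof}
Case (a) is immediate. In case (b), let $M((z',o),\cdot)$ be the point mass at $\varphi_z(\varphi_{z'}^{-1}(o))$. In case (c), $\P(W=w|U,Z=z')$ is proportional in $w$ to $\P(W=w)k_{z'}(O(z'),w)$. It depends on $U$ only through $S$, so $U$ and $W$ are independent given $S$ on $\{Z\ne z\}$.
\end{Proof}

In (c), taking $g_{z'}=1$ gives selection on the outcome $O(z')$, and taking $k_{z'}$ free of $O(z')$ gives multiplicative selection. The results that concern a general set $H$ remain valid when the target $O(z)$ is replaced by a function of it. In particular, take the time to failure from cause $1$, stopped at a quantile below the threshold $u_Y$ of BFV. Under their assumptions this variable is a function of $S$, so that (a) also applies with limited follow-up.

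\subsection{Rank invariance of the latent durations is not enough}

\begin{Lemma}\label{lem.need}
Let $Z$ be binary, and let the potential outcomes be known functions of a variable $U$ that is independent of $W$ given $X$. Assume (C) and $\P(Z=0|U,W,X)\ge\epsilon>0$. Then there is a structure with the same functions, the same independence properties and the same observables, in which $\P(O(1)\in H)$ is larger by
$$\epsilon\,\E\big[\mathrm{Var}\big(I(O(1)\in H)\,|\,T(0),E(0),X\big)\big].$$
\end{Lemma}
\begin{Proof}
Let $k=\epsilon\{I(O(1)\in H)-\P(O(1)\in H|T(0),E(0),X)\}$, which is a function of $(U,X)$. Add $k\,d\P_{U|X}$ to the conditional distribution of $U$ on $\{Z=0\}$ given $(W,X)$, and leave the distribution on $\{Z=1\}$ and the censoring mechanism unchanged. The result is nonnegative because $|k|\le\epsilon$. The added term does not depend on $W$, and it integrates to zero against every function of $(T(0),E(0),X)$. Hence the independence of the instrument and the observables are preserved. The change in $\P(O(1)\in H)$ is $\E[k\,I(O(1)\in H)]$, which is the stated quantity.
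\end{Proof}

\section{Appendix B: Proofs of identification and estimation results}

We write $\alpha=|A|$.

\subsection{Proof of Theorem \ref{th.main}}

Under (P), the mean score given $o$ is nonzero in every compatible coupling. The second marginal of the coupling is therefore equivalent to $\alpha$, and the coupling can be written as $\pi_o(dv)\alpha(do)$. Here the $\pi_o$ are finite measures on $\Vs$, measurable in $o$, such that
\begin{equation}\label{Pi}
\int\pi_o\,\alpha(do)=\nu\quad\text{and}\quad\int v\,\pi_o(dv)=a(o)\ \text{ for almost every }o.
\end{equation}
In this proof, ``almost every $o$'' refers to $\alpha$. Conversely, any such family comes from a kernel in $\Ms$, obtained by disintegrating $\pi_o(dv)\alpha(do)$ with respect to $v$ and composing with $\xi$. Let $\Pi$ be the set of these families. It is nonempty and closed under countable mixtures. The value of $\mu(H)$ attached to $\pi$ is $\int_H\pi_o(\Vs)\alpha(do)$.

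For a finite measure $\lambda$ on $\Vs$, define
\begin{align*}
\Theta(\lambda)&=\{t\in\R^N:\ |t|=1,\ t^\top v\le0\text{ for $\lambda$-almost every }v\};\\
\Gamma(\lambda)&=\{v\in\R^N:\ t^\top v<0\text{ for all }t\in\Theta(\lambda)\}.
\end{align*}
The set $\Theta(\lambda)$ is compact, so $\Gamma(\lambda)$ is an open convex cone.

\begin{Lemma}\label{lem.cone}
\begin{itemize}
\item[(a)] If $\lambda\ll\lambda'$, then $\Gamma(\lambda)\subset\Gamma(\lambda')$.
\item[(b)] $\Gamma(\lambda)$ is empty if and only if $\lambda$ is carried by a hyperplane through the origin. Otherwise, $\Gamma(\lambda)$ contains $\int v\,\lambda(dv)$ and its closure carries $\lambda$.
\item[(c)] For $v_0\in\Gamma(\lambda)$, there is a unique $t\in\R^N$ such that $\int v\exp(t^\top v)\lambda(dv)=v_0$.
\end{itemize}
\end{Lemma}
\begin{Proof}
Part (a) follows from $\Theta(\lambda')\subset\Theta(\lambda)$. If $\lambda$ is carried by a hyperplane with unit normal $t$, then $\pm t\in\Theta(\lambda)$ and $\Gamma(\lambda)=\emptyset$. Otherwise, $\bar v=\int v\,\lambda(dv)$ satisfies $t^\top\bar v<0$ for all $t\in\Theta(\lambda)$. Using a countable dense subset of $\Theta(\lambda)$, we see that $\lambda$-almost every $v$ satisfies $t^\top v\le0$ for all $t\in\Theta(\lambda)$. For such $v$, we have $v+\epsilon\bar v\in\Gamma(\lambda)$ for all $\epsilon>0$. This proves (b).

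For (c), the function $t\mapsto\int\exp(t^\top v)\lambda(dv)-t^\top v_0$ is smooth, and strictly convex by (b). It tends to infinity along every ray, through its first term if the direction is outside $\Theta(\lambda)$ and through its second term otherwise. It therefore has a unique minimizer, whose first-order condition is the stated equation.
\end{Proof}

For $\pi\in\Pi$, let $G_\pi(v_0)=\{o:v_0\in\Gamma(\pi_o)\}$. This set is measurable, since it is defined by the positivity of the minimum of $\int(t^\top v)^+\pi_o(dv)$ over the unit vectors $t$ with $t^\top v_0\ge0$. When the measure or the vector in (c) depends measurably on $o$, so does $t$, as the unique minimizer of a function that is measurable in $o$ and continuous in $t$.

\medskip\noindent\emph{Step 1: a maximal element.}
For each $v_0\in\mathbb Q^N$, take a sequence in $\Pi$ along which $\alpha(G_\pi(v_0))$ approaches its supremum. Let $\pi^*$ be a mixture of all these countably many elements, with positive weights. By Lemma \ref{lem.cone}(a), $\pi^*$ attains every supremum. For any $\pi\in\Pi$, the set associated with $(\pi+\pi^*)/2$ contains $G_\pi(v_0)\cup G_{\pi^*}(v_0)$. Hence $G_\pi(v_0)\subset G_{\pi^*}(v_0)$ up to a null set. An open convex set is the convex hull of its rational points, so
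\begin{equation}\label{max}
\Gamma(\pi_o)\subset\Gamma(\pi^*_o)\ \text{ for almost every }o,\text{ for each }\pi\in\Pi.
\end{equation}
In particular, the data determine the cones $\Gamma(\pi_o^*)$ for almost every $o$.

\medskip\noindent\emph{Step 2: the cones are equal or disjoint.}
Fix a rational $v_0$ such that $G=G_{\pi^*}(v_0)$ has positive measure. For $o\in G$, let $t_o$ be given by Lemma \ref{lem.cone}(c) for $\pi_o^*$ and $v_0$. Put
$$c(o)=\exp\Big(-|t_o|\sup_{v\in\Vs}|v|\Big),\qquad\lambda_o(dv)=c(o)\exp(t_o^\top v)\,\pi_o^*(dv).$$
Then $\lambda_o\le\pi_o^*$, these two measures are equivalent, and $\int v\,\lambda_o(dv)=c(o)v_0$. We pool the measures $\lambda_o$ and redistribute them. Let $\bar c=\int_Gc\,d\alpha$ and $\bar\lambda=\bar c^{-1}\int_G\lambda_o\,\alpha(do)$, and define
\begin{equation}\label{pool}
\pi_o'=\pi_o^*-\lambda_o+c(o)\bar\lambda\ \text{ for }o\in G,\qquad\pi_o'=\pi_o^*\ \text{ otherwise}.
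\end{equation}
Since $\int v\,\bar\lambda(dv)=v_0$, both conditions in \eqref{Pi} are preserved and $\pi'\in\Pi$. On $G$, we have $\pi'_o\ge c(o)\bar\lambda$, so \eqref{max} gives $\Gamma(\bar\lambda)\subset\Gamma(\pi_o^*)$ almost everywhere. In the other direction, each $t\in\Theta(\bar\lambda)$ belongs to $\Theta(\pi_o^*)$ for almost every $o\in G$. A countable dense subset yields $\Theta(\bar\lambda)\subset\Theta(\pi_o^*)$ almost everywhere on $G$. Thus $\Gamma(\pi_o^*)=\Gamma(\bar\lambda)$ for almost every $o\in G$.

Let $\Gamma_1,\Gamma_2,\dots$ be the distinct cones obtained as $v_0$ varies. If two of them met, they would share a rational point $v_1$. Both would then be the almost everywhere constant value of $\Gamma(\pi_o^*)$ on $G_{\pi^*}(v_1)$, which is impossible. The cones are thus disjoint, and for almost every $o$, $\Gamma(\pi_o^*)$ is either empty or one of them. Let $G_i=\{o:\Gamma(\pi_o^*)=\Gamma_i\}$. Up to a null set, it is one of the sets $G$ above. When $i$ is fixed, $c$, $\bar c$, $\bar\lambda$ and $\pi'$ refer to this set.

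\medskip\noindent\emph{Step 3: $G_i=\Os_i$ up to a null set.}
Lemma \ref{lem.cone}(b) gives $G_i\subset\Os_i$. As the cells are disjoint, $\Gamma(\pi_o^*)$ is empty almost everywhere on $\Os_i\setminus G_i$. Suppose that this set has positive measure. On it, $a(o)\in\Gamma(\bar\lambda)$, so Lemma \ref{lem.cone}(c) provides positive bounded functions $f_o$ with $\int vf_o(v)\bar\lambda(dv)=a(o)$. Choose a subset $G'$ of positive measure on which the $f_o$ have a common bound $b$. The signed measure $\sigma=\int_{G'}(\pi_o^*-f_o\bar\lambda)\alpha(do)$ satisfies $\int v\,\sigma(dv)=0$ and $\sigma\ge-b\|A\|\bar\lambda$. Replace $\pi'_o$ by
$$(1-\epsilon)\pi_o^*+\epsilon f_o\bar\lambda\ \text{ on }G',\qquad\pi_o'+\epsilon\,\frac{c(o)}{\bar c}\,\sigma\ \text{ on }G_i.$$
For small $\epsilon>0$, these measures are nonnegative and \eqref{Pi} holds. Their cones are nonempty on $G'$, which contradicts \eqref{max}.

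\medskip\noindent\emph{Step 4: proof of (i) and (ii).}
Take $\pi\in\Pi$. By \eqref{max} and Lemma \ref{lem.cone}(a), $\Gamma(\pi_o+\pi_o^*)=\Gamma(\pi_o^*)$ almost everywhere. For almost every $o\in\Os_0$, the measure $\pi_o+\pi_o^*$ is thus carried by a hyperplane through the origin. By (G), this hyperplane contains at most $N-1$ points of $\Vs$, and they are linearly independent. Since $\pi_o$ and $\pi_o^*$ give the same integral to $v$, they are equal. This proves (i).

For $i\ge0$, let $\nu_i^\pi=\int_{\Os_i}\pi_o\,\alpha(do)$. By (i), $\sum_{i\ge1}\nu_i^\pi=\nu-\nu_0^\pi$ does not depend on $\pi$. For $i\ge1$, Lemma \ref{lem.cone}(b) shows that $\nu_i^\pi$ is carried by the closure $\overline\Gamma_i$. Two disjoint open convex cones are separated by a hyperplane through the origin. Hence $\overline\Gamma_i\cap\overline\Gamma_j\cap\Vs$ is finite for $i\ne j$, by (G). The nonatomic part of $\nu_i^\pi$ is therefore the restriction to $\overline\Gamma_i$ of the nonatomic part of $\nu-\nu_0^\pi$. The atomic part is carried by the atoms of $\nu$, which are linearly independent by (G). It is then determined by the equation $\int v\,\nu_i^\pi(dv)=A(\Os_i)$. This proves (ii).

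\medskip\noindent\emph{Step 5: proof of (iii).}
We have $\mu(H)=\sum_{i\ge0}\mu(H\cap\Os_i)$, and the term $i=0$ is identified. If $H$ does not split $\Os_i$, the $i$-th term is $0$ or $\nu_i(\Vs)$, according to whether $H\cap\Os_i$ is null or not. If $\nu_i$ is carried by $\{p^\top v=1\}$, then $\pi_o(\Vs)=p^\top a(o)$ almost everywhere on $\Os_i$, and the $i$-th term is $p^\top A(H\cap\Os_i)$. The condition is thus sufficient.

Now suppose that $H$ splits $\Os_i$ and that $\nu_i$ is not flat. The measure $\bar\lambda$ is equivalent to $\nu_i$, so it is not flat either. Let $k(v)=1-p^\top v$ be the residual of the projection of the constant $1$ on the coordinates of $v$ in $L^2(\bar\lambda)$. It is bounded on $\Vs$, and
$$\int vk(v)\bar\lambda(dv)=0,\qquad\int k\,d\bar\lambda=\int k^2\,d\bar\lambda>0.$$
Let $m=\bar c^{-1}\int_{H\cap G_i}c\,d\alpha$, which lies in $(0,1)$. On $G_i$, replace $\pi_o'$ by
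$$\pi_o'+\epsilon\,c(o)\big(I(o\in H)-m\big)\,k\bar\lambda.$$
By \eqref{pool}, this measure is nonnegative for small $\epsilon>0$, and \eqref{Pi} still holds. The value of $\mu(H)$ increases by $\epsilon\,\bar c\,m(1-m)\int k^2d\bar\lambda>0$, so it is not identified.

\medskip\noindent\emph{Step 6: the cases $N=1,2$.}
If $N=1$, then $\Gamma(\lambda)=\{v:ev>0\}$ for every nonzero $\lambda$. Let $N=2$ and $e^\top v>0$. The difference between the two integrals in \eqref{cones2} is
$$\int\Big\{\int|\det(v,v')|\,\pi_o^*(dv')-\Big|\int\det(v,v')\,\pi_o^*(dv')\Big|\Big\}\alpha(do).$$
The integrand is positive exactly when $\pi_o^*$ charges both open sides of the line $\R v$. This is the case if $v\in\Gamma(\pi_o^*)$, because no normal to $v$ then belongs to $\Theta(\pi_o^*)$. Conversely, if both sides are charged, (P) makes $v$ a combination with positive weights of two linearly independent points of the support of $\pi_o^*$, so $v\in\Gamma(\pi_o^*)$. The set \eqref{cones2} is therefore the union of the $\Gamma_i$, which are open, connected and disjoint. \hfill$\Box$

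\subsection{Proof of Theorem \ref{th.gap}}

We have $\|B\|=\int|v|\,d\gamma$ and, by \eqref{sys}, $\|A\|=\int a^\top dA=\int a(o)^\top v\,d\gamma$. Since $|a(o)|=1$, the difference $|v|-a(o)^\top v$ is half the integrand in \eqref{gap}, which proves the identity.

If $\Delta=0$, then $v$ lies on the ray of $a(o)$ for $\gamma$-almost every $(v,o)$. This ray contains at most one point of $\Vs$, which we denote by $v(o)$ and which does not depend on $\gamma$. If $\mu'$ is the second marginal of $\gamma$, then \eqref{sys} reads $A(do)=v(o)\mu'(do)$. Hence $\mu'(do)=\alpha(do)/|v(o)|$ for every compatible coupling. The last statement is the equality $a(o)=v/|v|$ for the true coupling. \hfill$\Box$

\subsection{Proofs of Theorem \ref{th.exposed} and Corollary \ref{cor}}

Since $\alpha(H)>0$, we may change $a$ on an $\alpha$-null set so that the assumption holds at every $o\in H$. For each such $o$, fix a vector $q$ and let $\Sigma(o)=\{v\in\Vs:q^\top v=0\}$. Take a compatible coupling $\lambda_o(dv)\mu'(do)$, where the $\lambda_o$ are probability measures on $\Vs$. For $\mu'$-almost every $o\in H$, the mean of $\lambda_o$ is $\tau(o)a(o)$, where $\tau=d\alpha/d\mu'$. The nonnegative function $q^\top v$ thus has mean zero, and $\lambda_o$ is carried by $\Sigma(o)$. By linear independence, $\tau(o)>0$ and the weights of $\lambda_o$ are $\tau(o)$ times the coordinates of $a(o)$ in $\Sigma(o)$. The weights sum to one, so $\tau(o)$ and $\lambda_o$ do not depend on the coupling. Neither does $\mu'=\alpha/\tau$ on $H$. This proves the theorem.

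In part (i) of the corollary, let $H=(0,\infty)\times\{1\}$. On $\{E(1)=1\}$, for $j\ne1$,
$$h_1(T_1(0))<h_j(T_j(0))\le h_1(T_j(0)).$$
Hence $E(0)=1$ and $O(0)=g(O(1))$, where $g(t,1)=(h_1^{-1}(t),1)$. In part (ii), the same relation holds on $\{O(1)\in H\}$ with $h$ in place of $h_1$. The true coupling is compatible, so $A(do)=\xi(g(o))\mu(do)$ on $H$. It follows that $\alpha(H)>0$ and that $a(o)$ is the direction of the exposed point $\xi(g(o))$ for $\alpha$-almost every $o\in H$. Theorem \ref{th.exposed} applies and identifies $\mu$ on $H$. This gives $F_1^1$ in (i) and the distribution of $T(1)$ in (ii). Moreover, every compatible coupling satisfies $v=\xi(g(o))$ almost everywhere on $\R^N\times H$. When $\xi$ is one-to-one, this is the second statement of (i). \hfill$\Box$

\subsection{Proof of Theorem \ref{th.bounds}}

For $\eta\ge0$, let $u(\eta)$ be the supremum of $QM(H)$ over the Markov kernels such that $\|BM-A\|\le\eta$.

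\begin{Lemma}\label{lem.compact}
For $\emptyset\ne H\ne\Os$, the supremum $u(0)$ is attained and $u(\eta)\to u(0)$ as $\eta\downarrow0$.
\end{Lemma}
\begin{Proof}
Take $M_n$ with $\|BM_n-A\|\to0$ and $QM_n(H)\to\lim_{\eta\downarrow0}u(\eta)$. The map $\ell(o)=(I(o\in H),a(o))$ takes values in the compact product $\mathcal L$ of $\{0,1\}$ and the unit sphere. The images of $Q(ds)M_n(s,do)$ by $(\xi,\ell)$ live on a compact set, so a subsequence converges weakly to a measure $\gamma$ with first marginal $\nu$. For continuous $f$ on $\mathcal L$, and hence for all bounded Borel $f$,
\begin{equation}\label{limit}
\int vf(l)\,\gamma(dv,dl)=\int f(\ell(o))\,A(do).
\end{equation}
Write $\gamma(dv,dl)=\nu(dv)M'(v,dl)$. Let $M''(l,do)$ be a conditional distribution of $o$ given $\ell(o)=l$ under $\alpha$. We modify it on a null set so that $M''(l,H)$ is the first coordinate of $l$ for every $l$. Set $M(s,\cdot)=\int M'(\xi(s),dl)M''(l,\cdot)$. By \eqref{limit}, and because $a$ is a function of $\ell$,
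$$BM(H')=\int M''(\ell(o),H')\,a(o)\,\alpha(do)=A(H')\quad\text{for all }H'.$$
Thus $M\in\Ms$. Finally, $QM(H)$ is the integral of the first coordinate of $l$ under $\gamma$, which is the limit of $QM_n(H)$.
\end{Proof}

The set $\Ms$ is convex. By Proposition \ref{pr.set} and the lemma, applied to $H$ and to its complement, it remains to show that $u(0)=\bar\mu(H)$. For $M\in\Ms$ and any $q$,
$$QM(H)=\iint\big(I(o\in H)+q(o)^\top\xi(s)\big)M(s,do)Q(ds)-\int q^\top dA,$$
so $u(0)\le\bar\mu(H)$.

For the converse, fix $\eta>0$. Partition $\Os$ into finitely many nonempty sets $H_i$, each contained in $H$ or in its complement, on which $a$ oscillates by at most $\eta$. For vectors $q_i$ and nonnegative measurable functions $m_i$ that sum to one, consider
$$\sum_i\int m_i(v)\big(I(H_i\subset H)+q_i^\top v\big)\nu(dv)-\sum_iq_i^\top A(H_i).$$
This expression is affine and continuous in each of $(q_i)$ and $(m_i)$, and the $(m_i)$ form a convex and weakly compact subset of a power of $L^2(\nu)$. The infimum over $(q_i)$ and the maximum over $(m_i)$ can therefore be exchanged (\citet{Sion}). The infimum of the maximum is at least $\bar\mu(H)$. Hence there is $(m_i)$ such that $\int v\,m_i(v)\nu(dv)=A(H_i)$ for all $i$ and $\sum_{H_i\subset H}\int m_i\,d\nu\ge\bar\mu(H)$.

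Let $\alpha_i$ be the normalized restriction of $\alpha$ to $H_i$, or any probability on $H_i$ if $\alpha(H_i)=0$. Put $M(s,\cdot)=\sum_im_i(\xi(s))\alpha_i$. On each $H_i$, the density of $BM$ with respect to $\alpha$ is the average of $a$ over $H_i$, so $\|BM-A\|\le\eta\|A\|$. Thus $\bar\mu(H)\le QM(H)\le u(\eta\|A\|)$. Letting $\eta\downarrow0$ concludes the proof. \hfill$\Box$

\subsection{Proofs of Propositions \ref{pr.product} and \ref{pr.est}}

Assume (S), and let $\kappa'$ be the maximum of $|\nabla\rho|$ on the unit sphere. For $v\in\Vs$, we have $1=|v|\rho(v/|v|)$, and hence
$$|1-\nabla\rho(a(o))^\top v|\le\kappa\big(|v|-a(o)^\top v\big).$$
Take a kernel $M$ with $\|BM-A\|\le\eta$. We integrate this inequality over $o\in H$ with respect to $Q(ds)M(s,do)$, at $v=\xi(s)$. By Euler's identity, $\int_H\nabla\rho(a)^\top dA=\int_H\rho(a)\,d\alpha$. Therefore
\begin{equation}\label{stab}
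\Big|QM(H)-\int_H\rho(a)\,d\alpha\Big|\le\kappa'\eta+\kappa\iint_{o\in H}\big(|\xi(s)|-a(o)^\top\xi(s)\big)M(s,do)Q(ds).
\end{equation}
The last integrand is nonnegative, so the double integral is at most $\|B\|-\int a^\top d(BM)\le\Delta+\eta$. Taking $\eta=0$ proves Proposition \ref{pr.product}. Under the condition of Proposition \ref{pr.est}(iii), the double integral over $H'\subset H$ is at most
$$\int_{H'}q^\top d(BM)=\int_{H'}q^\top d(BM-A)\le\eta\sup|q|.$$

We turn to Proposition \ref{pr.est}. A Markov kernel does not increase the total variation norm. On $\mathcal E_n$, we therefore have $\Ms\subset\widehat\Ms$ and $|\widehat QM(H)-QM(H)|\le\epsilon_n$ for all $M$ and $H$. This gives the coverage in (i). Moreover, $\|BM-A\|\le2\epsilon_n$ for all $M\in\widehat\Ms$. The upper endpoint of $\widehat{\mathcal I}(H)$ thus lies between $u(0)$ and $u(2\epsilon_n)+2\epsilon_n$, and it converges by Lemma \ref{lem.compact}. The lower endpoint is treated through the complement of $H$, and the cases $H=\emptyset$ and $H=\Os$ are trivial. Parts (ii) and (iii) follow from \eqref{stab} with $\eta=2\epsilon_n$ and the two bounds on the double integral. \hfill$\Box$

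\end{document}
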